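# Sharp bounds for population intervention (in)direct effects under intermediate confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The population intervention (in)direct effects decompose the effect of a stochastic intervention on a continuous exposure. They are not identified when the exposure affects a mediator–outcome confounder, which led Hejazi, Rudolph, van der Laan and Díaz to replace them with stochastic interventional effects. We ask what the data say about the original effects, and where their replacements lie relative to them. Under independent errors, we find the sharp bounds. One observable kernel determines exactly when the interventional mean is a one-sided bound and exactly when the original effects are point identified. For a standard interaction model, the bounds have a closed form. For a categorical mediator and an arbitrary confounder, a convex program computes them to any accuracy. Existing sharp bounds concern two exposure levels at a time, and averaging them is not sharp. With $K$ mediator levels, such pairwise reasoning lengthens the interval by a factor of order at most $K$, whatever the confounder. When the confounder is binary, or has any fixed number of levels, the worst factor has exact order $\sqrt K$.

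## 1 Introduction

The natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) compare two fixed levels of an exposure. For a continuous exposure, it is often more realistic to change its distribution. Díaz and Hejazi (2020) decomposed the effect of such a change into *population intervention (in)direct effects*. Like the natural effects, these are generally unidentified when a confounder $L$ of the mediator–outcome relation is affected by exposure (Avin et al., 2005).

One response is to change the estimand. Following VanderWeele et al. (2014), Hejazi et al. (2020) replaced the unit's own mediator with a random draw. The resulting *stochastic interventional (in)direct effects* are identified and can be estimated efficiently. Effects of this kind need not describe mechanisms, however (Miles, 2023), and they differ from their natural counterparts by unidentified covariances (Yu et al., 2024).

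A second response is to keep the estimand and bound it. For two fixed exposure levels $a$ and $a'$, the missing information is the joint law of the counterfactual confounders $(L_a,L_{a'})$. Independence, monotonicity or absence of interaction can restore identification (Robins and Richardson, 2010; Tchetgen Tchetgen and VanderWeele, 2014). Without such conditions, Miles et al. (2017) gave sharp bounds for discrete $L$. Levis and Bonvini (2026) recently gave them for arbitrary $L$, as values of two-marginal optimal transport problems.

These results do not settle the setting of Hejazi et al. A stochastic intervention averages over all pairs of exposure levels, and every pair must come from one process $(L_a)_a$. Two variables can be perfectly negatively correlated, but three cannot be so in every pair. The problem therefore involves a continuum of marginals. Gao et al. (2024) used multi-marginal transport for causal bounds with finitely many arms. Pass (2013) and Balakrishnan et al. (2023) treated a continuum of marginals with a squared-distance cost. The cost arising in mediation is an indefinite quadratic form.

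In the present work, we characterize the sharp bounds and locate the interventional mean within them (Theorems 1 and 2). We then solve an interaction model explicitly (Theorem 3), determine how much pairwise bounds can lose (Theorem 4), and reduce computation to convex programming (Theorem 5). Proofs appear in the Supplementary Materials.

## 2 Partial identification of the population intervention effects

Let $O=(W,A,L,Z,Y)\sim P$ consist of covariates, a real exposure, intermediate confounders, mediators and an outcome, all taking values in Euclidean spaces. Consider the structural model

$$
\begin{gathered}
W=f_W(U_W),\qquad A=f_A(W,U_A),\qquad L=f_L(A,W,U_L),\\
Z=f_Z(L,A,W,U_Z),\qquad Y=f_Y(Z,L,A,W,U_Y),
\end{gathered}\tag{1}
$$

with Borel functions and standard Borel errors. Write $L_a=f_L(a,W,U_L)$. Let $g(a\mid w)$ be the exposure density, and let $p$ denote conditional densities of $Z$ with respect to a measure $\nu$. Put

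$$
m(z,l,a,w)=E(Y\mid z,l,a,w),\qquad u(z,a,w)=\int m(z,l,a,w)\,dP(l\mid a,w).
$$

The intervention draws $A_\delta$ from a density $g_\delta(\cdot\mid W)$ using a fresh randomizer. The leading example is the exponential tilt $g_\delta(a\mid w)\propto e^{\delta a}g(a\mid w)$. Write $r=g_\delta/g$. We assume the following throughout.

**A1 (Independent errors).** The errors in (1) and the randomizer are mutually independent.

**A2 (Continuous exposure and common support).** Both $g$ and $g_\delta$ are Lebesgue densities, and they are positive on the same set.

**A3 (Mediator positivity).** $p(z\mid l,a,w)>0$.

**A4 (Second moments).** The following two expectations are finite:

$$
E\Big[\{1+r(A,W)^2\}\int E(Y^2\mid z,L,A,W)\,p(z\mid W)\,d\nu(z)\Big],\qquad
E\int\frac{p(z\mid L,A,W)^2}{p(z\mid W)}\,d\nu(z).
$$

A model (1) is *compatible* if it satisfies A1 and generates $P$. Bounds are *sharp* if they are the infimum and supremum over compatible models.

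### 2.1 The two effect decompositions

Let $\theta_\delta=E f_Y(Z,L_{A_\delta},A_\delta,W,U_Y)$. The population intervention direct and indirect effects are

$$
\mathrm{PIDE}=EY-\theta_\delta,\qquad \mathrm{PIIE}=\theta_\delta-EY_{A_\delta}.
$$

Since $EY_{A_\delta}=E(rY)$, only $\theta_\delta$ needs to be bounded. Theorem 1 of Hejazi et al. (2020) identifies the stochastic interventional effects as $\psi_{D,\delta}=\theta_{1,0}-\theta_{2,\delta}$ and $\psi_{I,\delta}=\theta_{2,\delta}-\theta_{1,\delta}$, where $g_0=g$ and

$$
\begin{aligned}
\theta_{1,\delta}&=E\iint u(z,a,W)\,p(z\mid a,W)\,g_\delta(a\mid W)\,d\nu(z)\,da,\\
\theta_{2,\delta}&=E\iint u(z,a,W)\,p(z\mid W)\,g_\delta(a\mid W)\,d\nu(z)\,da.
\end{aligned}
$$

To connect the two decompositions, write $X=(A,L)$, $x=(a,l)$ and $x'=(a',l')$. Define the *confounding kernel*

$$
c(x,x',w)=r(a,w)\int\{m(z,l,a,w)-u(z,a,w)\}\{p(z\mid l',a',w)-p(z\mid a',w)\}\,d\nu(z).\tag{2}
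$$

Its symmetric part is $c^s(x,x',w)=\{c(x,x',w)+c(x',x,w)\}/2$.

A *factorization* is a pair of square-integrable maps $\alpha,\beta$ into a separable Hilbert space, each with mean zero given $(A,W)$, such that

$$
c(x,x',w)=\langle\alpha(x,w),\beta(x',w)\rangle
$$

whenever $(x,w)$ and $(x',w)$ lie in a fixed set of probability one. By A4, one factorization in $L^2(\nu)$ is

$$
\alpha=r\,(m-u)\sqrt{p(\cdot\mid w)},\qquad
\beta=\frac{p(\cdot\mid l,a,w)-p(\cdot\mid a,w)}{\sqrt{p(\cdot\mid w)}}.
$$

This $\beta$ is orthogonal to $\sqrt{p(\cdot\mid w)}$. Hence a mediator with $K$ levels admits a factorization of dimension $K-1$, whatever $L$ may be. We write $|\cdot|$ for the Hilbert norm and $\|\cdot\|$ for the $L^2(P)$ norm.

### 2.2 Sharp bounds

A *label* is a standard Borel random variable $V$, defined jointly with $(W,A,L)$, such that $V\perp A\mid W$. Its value is

$$
\Delta(V)=E\big\langle E(\alpha\mid V,W),\,E(\beta\mid V,W)\big\rangle .
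$$

Equivalently, $\Delta(V)=E\,c(X,X',W)$ for copies $X,X'$ that are independent given $(V,W)$. The value therefore does not depend on the factorization. Let $\Delta^-$ and $\Delta^+$ be its infimum and supremum over labels.

**Theorem 1 (Sharp bounds).** *The values of $\theta_\delta$ over compatible models form an interval with endpoints $\theta_{2,\delta}+\Delta^-$ and $\theta_{2,\delta}+\Delta^+$. Finite-valued labels give the same endpoints, and $\Delta^-\le0\le\Delta^+$.*

A label need not determine the confounder. Because the exposure is continuous, any variation in $L$ that the label leaves unexplained can be made to average out across exposure levels.

The theorem gives $\theta_{2,\delta}$ a new interpretation. The identified pair

$$
\big(EY-\theta_{2,\delta},\ \ \theta_{2,\delta}-EY_{A_\delta}\big)\tag{3}
$$

sums to the total effect and is always a limit of compatible values of $(\mathrm{PIDE},\mathrm{PIIE})$. The next result says when it is an endpoint.

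**Theorem 2 (One-sided bounds and point identification).**

1. *We have $\theta_\delta\ge\theta_{2,\delta}$ in every compatible model if and only if $c^s(\cdot,\cdot,w)$ is positive semidefinite on $L^2(P_{X\mid w})$ for almost every $w$. The reverse inequality corresponds in the same way to negative semidefiniteness.*
2. *The PIDE and PIIE are point identified if and only if $c^s(X,X',W)=0$ almost surely, where $X'$ is an independent copy of $X$ given $W$. They then equal (3).*

Part 1 has an analogue in infinite-body optimal transport. There, the marginals are identical, and positive definite pair costs make independence optimal (Cotar et al., 2015; Petrache, 2015).

The condition in part 2 is strictly weaker than absence of interaction. Let $L$ be scalar and nondegenerate, and write $\tilde l=l-E(L\mid a,w)$. Take a bivariate mediator with $E(Z\mid l,a,w)=(l,al)$, and let $m=l(az_1-z_2)/r$. Then $c=(a-a')\tilde l\,\tilde l'$ is antisymmetric. The PIDE is identified, although the natural effect for each pair $a\ne a'$ depends on the unidentified covariance of $L_a$ and $L_{a'}$.

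Exact semidefiniteness is special, but departures from it enter quadratically.

**Lemma 1 (Outer bounds).** *For any factorization and either choice of sign,*

$$
\pm\Delta^\pm\le\frac14\,E\inf_{t>0}\Big[\int E\big(|t\alpha\pm\beta/t|^2\,\big|\,A=a,W\big)^{1/2}g(a\mid W)\,da\Big]^2 .
$$

For example, suppose $\alpha=r\beta$ and the intervention tilts a bounded exposure. Then $\theta_\delta\ge\theta_{2,\delta}-O(\delta^2)$ as $\delta\to0$.

### 2.3 Closed-form bounds

Let $L$ be scalar, with conditional standard deviation $\sigma(a,w)>0$. Suppose there is a factorization

$$
\alpha=r(a,w)\,\gamma(a,w)\,\tilde l,\qquad \beta=\lambda(a,w)\,\tilde l.\tag{4}
$$

This is automatic when $L$ and $Z$ are binary. Subject to square integrability, it also holds in the interaction model

$$
m=m_0(z,a,w)+m_1(l,a,w)+\gamma(a,w)zl,\qquad E(Z\mid l,a,w)=\lambda_0(a,w)+\lambda(a,w)l .
$$

We say that $L$ has *symmetric errors* if, given $W$, the variable $\tilde L/\sigma(A,W)$ is symmetric and independent of $A$.

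**Theorem 3 (Interaction model).** *Under (4),*

$$
\pm\Delta^\pm\le\frac14\,E\inf_{t>0}\Big[\int\big|t\gamma g_\delta\pm\lambda g/t\big|\,\sigma\,da\Big]^2,
$$

*where the integrand is evaluated at $(a,W)$. If $L$ has symmetric errors, both inequalities are equalities.*

**Corollary 1 (Homogeneous interaction).** *Suppose also that $\gamma,\lambda,\sigma$ do not depend on $a$, and that $\chi=\gamma\lambda\sigma^2\ge0$. Put $\tau(w)=\frac12\inf_{t>0}\int|tg_\delta-g/t|\,da$. Then $E\chi=EY-\theta_{1,0}$, and*

$$
0\ \le\ \mathrm{PIDE}-\psi_{D,\delta}\ =\ \psi_{I,\delta}-\mathrm{PIIE}\ \le\ E\{\chi(1+\tau^2)\}.\tag{5}
$$

*These bounds are sharp under symmetric errors. If $\chi\le0$, the inequalities reverse.*

The quantity $\tau$ is at most the total variation distance between $g_\delta$ and $g$.

In this model, each stochastic interventional effect is a bound on the effect it replaces. In general it can lie outside the identified set. Take no covariates, $\gamma=\lambda=1$, $\delta=0$ and nonconstant $\sigma$. Then $\Delta^+\le(E\sigma)^2<E\sigma^2=EY-\theta_{1,0}$, so $\psi_{D,0}$ is strictly below the sharp lower bound for the PIDE.

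## 3 Optimality theory for pairwise bounds

Let $A,A'$ be independent draws from $g(\cdot\mid W)$. A *pair coupling* is a joint law for $(L,L')$ given $(A,A',W)$ whose marginals are $P_{L\mid A,W}$ and $P_{L\mid A',W}$. Let $\Pi^-$ and $\Pi^+$ be the infimum and supremum of $E\,c^s(X,X',W)$ over pair couplings. Each label yields a pair coupling, so

$$
\Pi^-\le\Delta^-\le\Delta^+\le\Pi^+ .
$$

Averaging the bounds of Levis and Bonvini (2026) over exposure pairs gives the same construction with $c$ in place of $c^s$. That interval contains $[\Pi^-,\Pi^+]$, because a coupling can be mixed with its transpose. Our benchmark is thus at least as tight as theirs.

In Corollary 1 with symmetric errors, $\Pi^\pm=\pm E\chi$, attained by equal or opposite errors. Pairwise reasoning therefore replaces $1+\tau^2$ in (5) with $2$. For a small intervention, it nearly doubles the length. The next theorem bounds the loss in general.

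**Theorem 4 (Loss from pairwise bounds).**

1. *Suppose $c$ has a factorization of dimension $k<\infty$, and $L$ takes at most $J\le\infty$ values. Then*
$$
\Pi^+-\Pi^-\ \le\ 58\,\min\{k,\ J\sqrt k\}\,(\Delta^+-\Delta^-).
$$
2. *For every $K\ge2$ and every tilt parameter $\delta$, there is a law with uniform $A$, binary $L$ and $Y$, and at most $K$ mediator levels, for which*
$$
\Pi^+-\Pi^-\ \ge\ \tfrac12\sqrt K\,(\Delta^+-\Delta^-)\ >\ 0 .
$$

Take $k=K-1$. For each fixed $J\ge2$, the largest ratio of lengths has exact order $\sqrt K$. This covers the binary confounders emphasized by Hejazi et al. For a binary mediator, the ratio is bounded by an absolute constant even when $L$ is continuous and multivariate. No lower bound on the probabilities of the confounder levels is needed.

The comparison resembles that between non-signalling and local values of Bell inequalities, which Amr et al. (2019) bound through the numbers of inputs and outputs. Here both numbers may be infinite, and the marginals are prescribed. The proof removes the marginal constraints by a greedy construction and then applies Grothendieck's inequality.

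## 4 Computation and estimation

With $n$ exposure levels, the usual multi-marginal linear program has $J^n$ variables. Labels avoid this growth. Suppose $\alpha,\beta\in\mathbb R^k$ and $|\alpha|,|\beta|\le R$. For a $K$-level mediator, such a factorization with $k=K-1$ exists whenever $Y$ and $r$ are bounded: eliminate one mediator level from (2).

Put $S=(\alpha+\beta)/2$ and $D=(\alpha-\beta)/2$. Choose points $s_1,\dots,s_N$ such that the ball of radius $R$ lies within distance $3RN^{-1/k}$ of them. The usual volume bound shows that such points exist. Consider functions $\varphi_v(x,w)$ and $\pi_v(w)$ satisfying the linear constraints

$$
\varphi_v\ge0,\qquad \sum_{v=1}^N\varphi_v=1,\qquad E(\varphi_v\mid A,W)=\pi_v(W).\tag{6}
$$

With the convention $0/0=0$, define

$$
F(\varphi)=E\sum_{v=1}^N\Big\{2\langle s_v,E(\varphi_vS\mid W)\rangle-\pi_v|s_v|^2-\frac{|E(\varphi_vD\mid W)|^2}{\pi_v}\Big\}.
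$$

**Theorem 5 (Convex program).** *The functional $F$ is concave on the set (6), and*

$$
\sup F\ \le\ \Delta^+\ \le\ \sup F+9R^2N^{-2/k}.
$$

*Interchanging $S$ and $D$ gives the same statement for $-\Delta^-$.*

The program separates over values of $W$. With $n$ exposure types and $J$ confounder levels, it is a second-order cone program in $O(NnJ)$ variables. For a binary mediator, the error is $O(N^{-2})$ regardless of the dimension of $L$. Low rank has been exploited in other multi-marginal problems by Altschuler and Boix-Adserà (2023).

Discretization and estimation error in the inputs are controlled as follows.

**Lemma 2 (Stability).** *The quantities $\Delta^\pm$ and $\Pi^\pm$ depend only on the law of $(W,A,h)$, where $h=(\alpha,\beta)$. Let $\tilde h$ be another square-integrable pair, centered given $(A,W)$ and defined jointly with $(W,A,h)$. Replacing $h$ with $\tilde h$ changes each of the four quantities by at most $\frac12\|h-\tilde h\|(\|h\|+\|\tilde h\|)$.*

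Estimation is simplest in Corollary 1 when $\tau$ is a known constant. The endpoints for the PIDE are then

$$
\psi_{D,\delta}\qquad\text{and}\qquad\psi_{D,\delta}+(1+\tau^2)(EY-\theta_{1,0}).
$$

They can be estimated from the sample mean and the estimators of Hejazi et al. (2020), and the resulting estimators are asymptotically linear whenever those are.

## 5 Application to a Gaussian model

Let $A,e_L,e_Z,e_Y$ be independent standard normal variables. Let $P$ be the law generated by

$$
L=A+e_L,\qquad Z=L+e_Z,\qquad Y=ZL-5Z+e_Y .
$$

The tilt $\delta=1/2$ gives $A_\delta\sim N(1/2,1)$. Direct calculation yields

$$
EY=2,\quad EY_{A_\delta}=-\tfrac14,\quad \theta_{1,0}=1,\quad \theta_{1,\delta}=-\tfrac54,\quad \theta_{2,\delta}=0,\quad \chi=1 .
$$

The total variation distance between the exposure laws is $\tau_0=2\Phi(1/4)-1\approx0.197$, where $\Phi$ is the standard normal distribution function. Corollary 1 gives $-\tau_0^2\le\theta_\delta\le1$.

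Both ends are attained. The response $L_a=a+e_L$ gives $\theta_\delta=1$. The response $L_a=a+\operatorname{sign}(a-1/4)e_L$ generates the same observed law and gives $\theta_\delta=-\tau_0^2$.

| Effect | Stochastic interventional | Pairwise bounds | Sharp bounds |
|---|---|---|---|
| Direct | $1$ | $[1,\ 3]$ | $[1,\ 2.039]$ |
| Indirect | $1.25$ | $[-0.75,\ 1.25]$ | $[0.211,\ 1.25]$ |

The sharp bounds determine the sign of the indirect effect, while the pairwise bounds do not. The pairwise lower end would require $L_a-a=-(L_{a'}-a')$ for almost all pairs, which no compatible process satisfies.

## 6 Discussion

We have determined what the observed law reveals about the population intervention (in)direct effects of a continuous exposure under intermediate confounding. Averaging over exposure levels carries information that is lost when pairs are analyzed separately. The functional $\theta_{2,\delta}$, introduced to define a different estimand, always lies within the sharp bounds for the original cross-world mean.

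The results have three limits. Firstly, A1 contains cross-world independencies that the stochastic interventional effects do not need. It also excludes modified treatment policies, under which $A_\delta$ depends on $A$. Secondly, for unrestricted confounders, Theorem 4 places the worst loss between orders $\sqrt K$ and $K$; we have not determined its exact order. Thirdly, we have not developed root-$n$ inference for the general nonparametric endpoints.

## Supplementary Materials

### S1 Proof of Theorem 1

*From a model to a label.* Take a compatible model. Let $A'$ be a fresh draw from $g(\cdot\mid W)$, and put $L'=L_{A'}$. Integrating out $U_Y$ and $U_Z$, and then changing measure from $A_\delta$ to $A'$, gives

$$
\theta_\delta=E\Big[r(A',W)\int m(z,L',A',W)\,p(z\mid L,A,W)\,d\nu(z)\Big].
$$

The choice of versions is immaterial. Indeed, $(L',A',W)$ has the law of $(L,A,W)$, and by A3 the structural regression agrees with $m$ for $\nu$-almost every $z$.

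Write $m=u+(m-u)$, and split $p(z\mid L,A,W)$ likewise around $p(z\mid A,W)$. All four products are integrable by A4 and the Jensen and Cauchy–Schwarz inequalities. The leading product gives $\theta_{2,\delta}$. The two mixed products have mean zero given $(A,A',W)$. The last gives $E\,c(X',X,W)$.

Given $(U_L,W)$, the variables $X$ and $X'$ are independent and identically distributed. Hence $\theta_\delta=\theta_{2,\delta}+\Delta(U_L)$, and $U_L$ is a label.

*From a label to a model.* Fix a label $V$. Let $U_L$ consist of independent uniform variables $T$ and $(T_j)_{j\in\mathbb Z}$. Generate $V$ from its law given $W$ using $T$. Generate $L_a$ from the law of $L$ given $(A=a,V,W)$ using $T_{\lfloor na\rfloor}$. Since $V\perp A\mid W$, this reproduces the law of $(W,A,L)$. Generate the other variables from their observed conditional laws using independent errors. The resulting model is compatible.

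Let $B_n$ be the event $\lfloor nA\rfloor=\lfloor nA'\rfloor$. Outside $B_n$, the variables $L$ and $L'$ are independent given $(A,A',V,W)$. If they were independent on $B_n$ as well, $E\,c(X',X,W)$ would equal $\Delta(V)$. By Cauchy–Schwarz,

$$
|\theta_\delta-\theta_{2,\delta}-\Delta(V)|\le2\|\alpha\|\,\|\beta\,1_{B_n}\|.
$$

The law of $(W,A,A',L)$ does not depend on $n$, and $A\ne A'$ almost surely. The right side therefore tends to zero by dominated convergence.

Mixing two mechanisms for $L$, using a coin included in $U_L$, shows that the compatible values form an interval. Refining finite partitions of the range of $V$ gives finite-valued labels whose values tend to $\Delta(V)$, by martingale convergence. Finally, a constant label has value zero. ∎

### S2 Proofs of Theorem 2 and Lemma 1

The quadratic form of $c^s(\cdot,\cdot,w)$ is

$$
Q_w(f)=\langle E(f\alpha\mid w),E(f\beta\mid w)\rangle .
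$$

For a finite-valued label, put $\varphi_v=P(V=v\mid X,W)$ and $\pi_v=P(V=v\mid W)$. Then $\Delta(V)=E\sum_vQ_W(\varphi_v)/\pi_v$. Positive semidefiniteness therefore implies $\Delta^-=0$.

Conversely, suppose semidefiniteness fails with positive probability. Rational combinations of indicators of rational boxes are dense in every $L^2(P_{X\mid w})$, and there are countably many of them. Hence one such function $f$ has $Q_w(f)<0$ on a set of $w$ of positive probability.

Set $f$ to zero off that set, subtract $E(f\mid A,W)$, and rescale so that $|f|\le1$. The subtraction does not change $Q_w$, because $\alpha$ and $\beta$ are centered. Let $V=\pm1$ with probabilities $(1\pm f)/2$. This is a label, and $\Delta(V)=EQ_W(f)<0$. Replacing $c$ with $-c$ completes part 1.

By Theorem 1, point identification means $\Delta^-=\Delta^+=0$. By part 1, this holds exactly when $Q_w\equiv0$ for almost every $w$. Polarization shows that this is equivalent to $c^s=0$ almost surely.

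For Lemma 1, condition on $W=w$. Use the inequality $\pm\langle\xi,\eta\rangle\le|t\xi\pm\eta/t|^2/4$. Since $V\perp A\mid W$,

$$
E(t\alpha\pm\beta/t\mid V,w)=\int E(t\alpha\pm\beta/t\mid a,V,w)\,g(a\mid w)\,da .
$$

The Minkowski and Jensen inequalities bound the $L^2(P_{V\mid w})$ norm of this expression by the integral in the lemma. Take the infimum over rational $t$, and average over $W$. ∎

### S3 Proofs of Theorem 3 and Corollary 1

The inequalities follow from Lemma 1. For equality, fix $w$ and write $f_1=\gamma\sigma g_\delta$ and $f_2=\lambda\sigma g$.

Let $s$ be a measurable function with values in $[-1,1]$. Put $\varepsilon=\tilde L/\sigma$. Draw a sign $\zeta$ with mean $s(A)$, independently of $\varepsilon$ given $A$. By symmetry, $V=\zeta\varepsilon$ is independent of $(\zeta,A)$. Thus $V$ is a label, and $E(\varepsilon\mid V,A)=s(A)V$. Since $EV^2=1$, its value in this stratum is $(\int sf_1)(\int sf_2)$.

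Let $C\subset\mathbb R^2$ be the closure of the set of points $(\int sf_1,\int sf_2)$. It is compact, convex and symmetric, with support function $\int|t_1f_1+t_2f_2|$. Fix $M>\max_{\xi\in C}\xi_1\xi_2\ge0$.

The set $C$ can be strictly separated from the closed convex set $\{\xi_1,\xi_2>0:\xi_1\xi_2\ge M\}$. The separating functional is bounded below on the latter set, so its coefficients $t_1,t_2$ are nonnegative, and

$$
\int|t_1f_1+t_2f_2|<2\sqrt{t_1t_2M}.
$$

In particular, $t_1t_2>0$. With $t=\sqrt{t_1/t_2}$, we obtain $\frac14(\int|tf_1+f_2/t|)^2<M$. Letting $M$ decrease proves equality in this stratum.

Rational step functions $s$ generate a dense subset of $C$. Choosing the first nearly optimal one in a fixed enumeration makes the construction measurable in $w$. Replacing $f_2$ with $-f_2$ gives the lower endpoint.

Under the conditions of Corollary 1, Theorem 3 gives $\Delta^+\le E\chi$ and $\Delta^-\ge-E(\chi\tau^2)$, with equality under symmetric errors. From (2),

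$$
EY_{A_\delta}-\theta_{1,\delta}=E\,c(X,X,W)=E\chi,\qquad EY-\theta_{1,0}=E\{c(X,X,W)/r\}=E\chi .
$$

Both differences in (5) therefore equal $E\chi-(\theta_\delta-\theta_{2,\delta})$. For $\chi\le0$, replace $Y$ with $-Y$. ∎

### S4 Proof of Lemma 2

Define the symmetric bilinear form

$$
B(h,h')=\tfrac12\{\langle\alpha,\beta'\rangle+\langle\alpha',\beta\rangle\},\qquad |B(h,h')|\le\tfrac12|h||h'| .
$$

A pair coupling has value $EB(h,h')$. A label has value $EB(\bar h,\bar h)$, where $\bar h=E(h\mid V,W)$.

A label for $h$ extends to one for $(h,\tilde h)$: draw $\tilde h$ from its law given $(W,A,h)$. The same extension applies to each member of a pair coupling. Using $L$ in place of $\tilde h$ proves the first assertion.

For the second, write

$$
B(h,h')-B(\tilde h,\tilde h')=B(h-\tilde h,h')+B(\tilde h,h'-\tilde h').
$$

Apply Cauchy–Schwarz for pair couplings. For labels, apply the same identity to the conditional means and use Jensen's inequality as well. Then interchange $h$ and $\tilde h$. ∎

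### S5 Proof of Theorem 4

We use Grothendieck's inequality. For a real matrix $(M_{ij})$ and unit vectors $\xi_i,\eta_j$ in a Hilbert space,

$$
\sum_{i,j}M_{ij}\langle\xi_i,\eta_j\rangle\le K_G\max_{s_i,s'_j=\pm1}\sum_{i,j}M_{ij}s_is'_j ,
$$

where $K_G<1.783$ (Krivine, 1979).

For singleton sets, the next lemma is essentially the relation between rank and discrepancy in Linial et al. (2007). The change of coordinates in its proof is in the spirit of Forster (2002).

**Lemma 3.** *Let $B$ be a bilinear form on $\mathbb R^d$. Let $X_i,Y_j$ be finitely many nonempty subsets of $\mathbb R^d$, each with at most $J<\infty$ elements. Put*

$$
R_{ij}=\max_{x\in X_i,\,y\in Y_j}|B(x,y)|,\qquad M=\max B\Big(\sum_is_ix_i,\sum_js'_jy_j\Big),
$$

*where the second maximum is over $x_i\in X_i$, $y_j\in Y_j$ and signs $s_i,s_j'$. Then*

$$
\sum_{i,j}R_{ij}\le K_G\min\{d,J\sqrt d\}\,M .
$$

*Proof.* The claim is trivial if all values $B(x,y)$ vanish. Otherwise, factor their matrix through its rank. After decreasing $d$, we may assume that $B$ is the standard inner product and that each of the two families spans $\mathbb R^d$. Discard zero vectors, and any sets left empty; this changes neither $M$ nor $\sum R_{ij}$.

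Fix $2\le q<\infty$. Over invertible matrices $G$, minimize

$$
\sum_i\Big(\sum_{x\in X_i}|Gx|^q\Big)^{1/q}+\sum_j\Big(\sum_{y\in Y_j}|G^{-\top}y|^q\Big)^{1/q}.
$$

Both $G$ and $G^{-1}$ are bounded on sublevel sets, so a minimizer exists. The substitution $(x,y)\mapsto(Gx,G^{-\top}y)$ preserves inner products, so we may assume that the minimizer is the identity.

Let $\rho_i$ and $\rho'_j$ be the summands at the identity. Put $\vartheta_{ix}=(|x|/\rho_i)^{q-1}$ and $\vartheta'_{jy}=(|y|/\rho'_j)^{q-1}$. The first-order condition is

$$
\Sigma:=\sum_i\sum_{x\in X_i}\vartheta_{ix}\frac{xx^\top}{|x|}=\sum_j\sum_{y\in Y_j}\vartheta'_{jy}\frac{yy^\top}{|y|}.
$$

Thus $\operatorname{tr}\Sigma=\sum_i\rho_i=\sum_j\rho'_j$.

Hölder's inequality gives $\sum_x\vartheta_{ix}\le J^{1/q}$. Every signed sum $\sum_x\pm\vartheta_{ix}x$ therefore lies in $J^{1/q}\operatorname{conv}(\pm X_i)$, and likewise for $Y_j$. Grothendieck's inequality now yields

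$$
\operatorname{tr}(\Sigma^2)=\sum_{i,x,j,y}\vartheta_{ix}\vartheta'_{jy}\langle x,y\rangle\Big\langle\frac{x}{|x|},\frac{y}{|y|}\Big\rangle\le K_GJ^{2/q}M .
$$

Since $R_{ij}\le\rho_i\rho'_j$,

$$
\sum R_{ij}\le(\operatorname{tr}\Sigma)^2\le d\operatorname{tr}(\Sigma^2)\le K_G\,d\,J^{2/q}M .
$$

Letting $q\to\infty$ proves the first bound.

For the second, take $q=2$. Then $\operatorname{tr}(\Sigma^2)\ge\sum R_{ij}^2/(\rho_i\rho'_j)$. By Cauchy–Schwarz,

$$
\sum R_{ij}\le\operatorname{tr}\Sigma\,\{\operatorname{tr}(\Sigma^2)\}^{1/2}\le\sqrt d\operatorname{tr}(\Sigma^2)\le K_GJ\sqrt d\,M .\qquad∎
$$

**Proof of part 1.** Use $h\in\mathbb R^{2k}$ and $B$ from S4. Put $\Gamma=K_G\min\{2k,J\sqrt{2k}\}$.

*Step 1: reduction to finitely many types.* Represent $h$ in law as $H(A,W,T_0)$, with $T_0$ uniform and independent of $(A,W)$. Let $\mathcal G\subset L^2([0,1];\mathbb R^{2k})$ consist of the centered functions with finite range of size at most $J$. Almost every $H(a,w,\cdot)$ lies in the closure of $\mathcal G$.

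Choose a dense sequence in $\mathcal G$ that begins with zero. Replace $H(a,w,\cdot)$ with the nearest of its first $n$ members. The replacements converge in $L^2$ by dominated convergence.

By Lemma 2, we may therefore assume that there are finitely many types $i=i(A,W)$, and that the law $\mu_i$ of $h$ given $(A,W)$ depends only on the type. Each $\mu_i$ is centered and has finite support of size at most $J$.

Fix $w$, and let $\omega_i$ be the conditional probability of type $i$. All choices below are from finite sets, so breaking ties in a fixed order makes them measurable in $w$.

*Step 2: a greedy coupling.* Keep two copies of each $\mu_i$, and remove mass from them over times $t\in[0,1)$. Let $X_i(t)$ and $Y_i(t)$ be the supports of what remains. Choose $x_i(t)\in X_i(t)$, $y_i(t)\in Y_i(t)$ and signs $s_i(t),s'_i(t)$ to maximize

$$
M(t)=B(\xi_t,\eta_t),\qquad \xi_t=\sum_i\omega_is_i(t)x_i(t),\qquad \eta_t=\sum_j\omega_js'_j(t)y_j(t).
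$$

Remove mass at unit rate from every chosen atom. When an atom is exhausted, choose again. This happens finitely often, and every residual measure has mass $1-t$ at time $t$. Hence, for uniform $T$, both $x_i(T)$ and $y_i(T)$ have law $\mu_i$.

*Step 3: an upper bound on the pairwise length.* Let $R_{ij}(t)$ be the maximum of $|B|$ on $X_i(t)\times Y_j(t)$. In each copy, the atoms exhausted by time $t$ have original mass at most $t$. Under any coupling of $\mu_i$ and $\mu_j$, it follows that

$$
\Pr\{|B(h,h')|>R_{ij}(t)\}\le2t .
$$

So the $(1-2t)$-quantile of $|B(h,h')|$ is at most $R_{ij}(t)$ for $0<t<1/2$. Integrating quantiles gives $E|B(h,h')|\le2\int_0^1R_{ij}(t)\,dt$.

Lemma 3, applied to the sets $\omega_iX_i(t)$ and $\omega_jY_j(t)$, gives $\sum\omega_i\omega_jR_{ij}(t)\le\Gamma M(t)$. Averaging over $W$,

$$
\Pi^+-\Pi^-\le4\Gamma\,E\int_0^1M(t)\,dt.\tag{7}
$$

*Step 4: a lower bound on the sharp length.* We construct two labels $V_+$ and $V_-$. Each takes the value $(T,\epsilon)$, where $T$ is uniform, $\epsilon$ is a fair sign, and $T,\epsilon,A$ are independent. They differ in their joint law with $h$. Given the label and an exposure of type $i$, draw $h$ as follows, with all choices evaluated at time $T$:

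- set $h=x_i$ with probability $(1+\epsilon s_i)/4$;
- set $h=y_i$ with probability $(1\pm\epsilon s'_i)/4$;
- otherwise, draw $h$ from $\mu_i$.

The first two probabilities lie in $[0,1/2]$. Averaging over $\epsilon$ and then $T$ returns the law $\mu_i$, so both labels are valid. Since $\mu_i$ is centered,

$$
E(h\mid V_\pm,w)=\tfrac14\{o_T+\epsilon(\xi_T\pm\eta_T)\},\qquad o_t=\sum_i\omega_i\{x_i(t)+y_i(t)\}.
$$

Terms linear in $\epsilon$ have mean zero. Thus

$$
\Delta(V_\pm)=\tfrac1{16}E\{B(o_T,o_T)+B(\xi_T\pm\eta_T,\xi_T\pm\eta_T)\}.
$$

Subtracting gives $\Delta^+-\Delta^-\ge\frac14E\int_0^1M(t)\,dt$. Together with (7), this proves the inequality with constant $16\Gamma\le58\min\{k,J\sqrt k\}$.

**Proof of part 2.** Let $n$ be the largest power of two with $2n\le K$, so that $n>K/4$. Let $H$ be the Sylvester–Hadamard matrix of order $n$. It is symmetric, has entries $\pm1$, and has operator norm $\sqrt n$.

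Take no covariates. Let $A$ be uniform on $[0,1)$, and put $i(a)=1+\lfloor na\rfloor$. Given $A$, let $L$ be a fair sign. For $z=(j,s)\in\{1,\dots,n\}\times\{\pm1\}$, set

$$
p(z\mid l,a)=\frac1{2n}\Big[1+\tfrac12\,sl\,1\{j=i(a)\}\Big],\qquad
m(z,l,a)=\frac12+\frac{r_0\,sl\,H_{i(a)j}}{4r(a)},
$$

where $r_0=\inf r>0$. Since $m\in[1/4,3/4]$, this defines a binary outcome, and A2–A4 hold.

Formula (2) gives $c=c_0H_{i(a)i(a')}\,ll'$, with $c_0=r_0/(8n)$. The pair couplings $L'=\pm H_{i(A)i(A')}L$ show that $\Pi^\pm=\pm c_0$.

For any label, put $\xi_j=E\{L\mid V,i(A)=j\}\in[-1,1]$. Then

$$
|\Delta(V)|=\frac{c_0}{n^2}\,|E\,\xi^\top H\xi|\le\frac{c_0}{\sqrt n}.
$$

The ratio of lengths is therefore at least $\sqrt n>\sqrt K/2$. The sharp length is positive by Theorem 2. ∎

### S6 Proof of Theorem 5

The map $(\xi,\pi)\mapsto|\xi|^2/\pi$ is jointly convex, so $F$ is concave. For any label, write $\bar S=E(S\mid V,W)$ and $\bar D=E(D\mid V,W)$. Then

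$$
\Delta(V)=E|\bar S|^2-E|\bar D|^2 .
$$

A feasible $\varphi$ defines a label through $P(V=v\mid X,W)=\varphi_v$. For that label,

$$
F(\varphi)=\Delta(V)-E|\bar S-s_V|^2\le\Delta^+ .
$$

Conversely, take any label $V$. Let $V'$ index the point $s_v$ nearest to $\bar S$. As a function of $(V,W)$, it is also a label, so its conditional probabilities $\varphi'$ satisfy (6). By the tower property and Jensen's inequality,

$$
F(\varphi')=E|\bar S|^2-E|\bar S-s_{V'}|^2-E\big|E(\bar D\mid V',W)\big|^2\ \ge\ \Delta(V)-9R^2N^{-2/k}.
$$

Take the supremum over $V$. Replacing $\beta$ with $-\beta$ interchanges $S$ and $D$ and gives the statement for $-\Delta^-$. ∎

## References

Altschuler, J. M. and Boix-Adserà, E. (2023). Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Mathematical Programming*.

Amr, A., Palazuelos, C. and Villanueva, I. (2019). Optimal non-signalling violations via tensor norms. arXiv:1904.02071.

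Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. *Proceedings of IJCAI*.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). Conservative inference for counterfactuals. Preprint.

Cotar, C., Friesecke, G. and Pass, B. (2015). Infinite-body optimal transport with Coulomb cost. *Calculus of Variations and Partial Differential Equations*.

Díaz, I. and Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. *Journal of the Royal Statistical Society, Series B*.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*.

Gao, Z., Ge, S. and Qian, J. (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.

Hejazi, N. S., Rudolph, K. E., van der Laan, M. J. and Díaz, I. (2020). Nonparametric causal mediation analysis for stochastic interventional (in)direct effects. arXiv:2009.06203.

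Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*.

Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Linial, N., Mendelson, S., Schechtman, G. and Shraibman, A. (2007). Complexity measures of sign matrices. *Combinatorica*.

Miles, C. H. (2023). On the causal interpretation of randomised interventional indirect effects. *Journal of the Royal Statistical Society, Series B*.

Miles, C., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E. (2017). On partial identification of the natural indirect effect. *Journal of Causal Inference*.

Pass, B. (2013). Optimal transportation with infinitely many marginals. *Journal of Functional Analysis*.

Pearl, J. (2001). Direct and indirect effects. *Proceedings of UAI*.

Petrache, M. (2015). Decorrelation as an avatar of convexity. Preprint.

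Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology*.

Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2014). Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. *Epidemiology*.

VanderWeele, T. J., Vansteelandt, S. and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. *Epidemiology*.

Yu, A., Ge, L. and Elwert, F. (2024). Detecting and understanding the difference between natural mediation effects and their randomized interventional analogues. arXiv:2407.02671.
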